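\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\title{The Exact Complexity of Finite-precision Deep Neural Networks\\
with Quasi-optimal Approximation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with its leading constant, the complexity that ReLU networks with $B$-digit weights need to approximate a class of analytic functions given by quasi-optimal coefficient bounds. It equals $(1+o(1))H/(B+\log_2H)$, where $H$ is the metric entropy of the class. In dimension $d\ge3$ this holds for all $B=o(\sqrt H)$. Once $B$ reaches $\sqrt H$, the complexity stays of order $\sqrt H$, even for real weights. In dimensions one and two we prove the formula in a shorter range of $B$. The formula holds for the worst function of the class and for almost every function in it.
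\end{abstract}

\noindent\textbf{Keywords:} Deep Neural Networks, Quasi-optimal Approximation, Quantization, Metric Entropy

\section{Introduction}

We ask how many nodes and edges a deep ReLU network needs to match the accuracy of quasi-optimal polynomial approximation, when every weight has a prescribed number of binary digits. Our answer is an asymptotic equality. It sharpens the main theorem of Daws and Webster \cite{DW}, which provides a network with real weights, complexity $O(M^{1+2/d})$, depth $O(M^{1/d}\log M)$ and error $CM\exp(-(2M/|\cP|)^{1/d})$. Here $M$ is the number of polynomial terms and $|\cP|$ is the volume of the limiting shape of the index sets.

Throughout, $d$ is fixed and $\|\cdot\|$ is the supremum norm on the unit cube. We consider the following functions.

\begin{assumption}\label{as:class}
The target belongs to the class
\[
\cF=\Big\{u=\sum_{\nu\in\mathbb N_0^d}c_\nu\Psi_\nu:\ |c_\nu|\le C_0e^{-b(\nu)}\Big\},
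\qquad \Psi_\nu(y)=\prod_{i=1}^d\psi_{\nu_i}(y_i),\quad y\in[0,1]^d,
\]
where $C_0>0$ and
\begin{enumerate}
\item $\psi_j=\kappa_jp_j$ with $\kappa_j\ne0$, the $p_j$ are the orthonormal polynomials of a probability measure $\mu$ on $[0,1]$, and both $\|p_j\|^{1/j}$ and $|\kappa_j|^{1/j}$ tend to $1$;
\item $b$ satisfies Assumption \ref{as:b} of Section \ref{sec:poly}.
\end{enumerate}
\end{assumption}

Legendre, Chebyshev and Jacobi polynomials satisfy the first condition. For an upper bound of the same order, without the exact constant, much less is needed (Remark \ref{rem:general}).

For an accuracy $\eps$ put
\begin{equation}\label{eq:H}
\tau=\ln\frac1\eps,\qquad H=\frac{|\cP|\,\tau^{d+1}}{(d+1)\ln2},\qquad
B_*=\big\lceil\tau^{\min\{2d/3,\,(d+1)/2\}}\big\rceil .
\end{equation}
Thus $B_*\asymp\sqrt H$ when $d\ge3$. Let $W_B(u,\eps)$ be the least complexity of a network with error at most $\eps$ whose weights and biases are multiples of $2^{-B}$ in $[-1,1]$. Our main result, Theorem \ref{thm:main}, gives
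\begin{equation}\label{eq:law}
\sup_{u\in\cF}W_B(u,\eps)=(1+o(1))\,\frac{H}{B+\log_2H}
\qquad\text{as }\eps\to0,\text{ whenever }1\le B=o(B_*).
\end{equation}
So an edge carries $B$ bits in its weight and $\log_2H$ bits in its position, and evaluating the stored function costs asymptotically nothing.

The table compares the bounds for $d\ge3$ at the error $\eps=\exp(-(2M/|\cP|)^{1/d})$. This is the rate of \cite{DW} without the factor $CM$. The complexities in the last three rows are optimal for the stated weights.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\hline
 & weights & complexity & depth\\
\hline
\cite{DW} & real & $O(M^{1+2/d})$ & $O(M^{1/d}\log M)$\\
\cite{OSZ} & real & $O(M^{1+1/d})$ & $O(M^{1/d}\log M)$\\
here & $0,\pm\frac12,\pm1$ &
$\sim\frac{2d}{(d+1)^2}\big(\frac2{|\cP|}\big)^{1/d}M^{1+1/d}/\ln M$ & $O(M^{1/d})$\\
here & $\lceil\log_2(1/\eps)\rceil$ digits & $\sim 2M/(d+1)$ & $O(M^{1/d})$\\
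here & $B_*$ digits, or real & $\asymp M^{(d+1)/(2d)}$ & $O(M^{(d+1)/(2d)})$\\
\hline
\end{tabular}
\end{center}

As in \cite{DW}, we pass through a truncated expansion $u_Q$ and use
\[
\|u-u_{NN}\|\le\|u-u_Q\|+\|u_Q-u_{NN}\| .
\]
The constant one in \eqref{eq:law} leaves no room to store the coefficients twice or to pad them substantially. Moreover, every coefficient influences $u_Q$ throughout the cube, so the network cannot simply look up a few local values. We use three devices.
\begin{enumerate}
\item Many coefficients are packed into one long number. The monomials are cut into short pieces, which all pass through a storage edge at once. Hence little padding is needed.
\item Each block of digits is written as a product of three factors. One is the weight of an edge, and the other two are determined by its endpoints.
\item Digit extraction must fail for some inputs, because a network is continuous. An erasure code repairs these failures with arbitrarily small redundancy.
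\end{enumerate}

\subsection{Context and Related Works}

Exponential rates for ReLU approximation of analytic functions were proved by E and Wang \cite{EW}, using the multiplication network of Yarotsky \cite{Y17}. The closest earlier result besides \cite{DW} is that of Opschoor, Schwab and Zech \cite{OSZ}, who obtain $O(\tau^{d+1})$ real weights. Their networks are layered, and their estimate also covers first derivatives, which we do not treat. Lai, Sun and Wang \cite{LSW} give bounds in terms of width and depth. Formula \eqref{eq:law} is $o(\tau^{d+1})$ already for $B=1$.

For classes of finite smoothness, networks are known to match the metric entropy in the exponent \cite{EPGB}, and for H\"older balls up to a constant factor \cite{Nag}. Small weight alphabets are studied in \cite{Bek}. The exchange of size for precision rests on bit extraction \cite{BMM}. It was developed for approximation in \cite{Y18,YZ,OSB} and for memorization in \cite{VYS}. These results determine orders of magnitude rather than leading constants.

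Formulas of the shape $H/\log_2H$, valid for almost all functions, go back to the work of Shannon \cite{Sh} and Lupanov \cite{Lup} on Boolean circuits. Gashkov \cite{G83,G86} studied their analogues for circuits that approximate real functions, including analytic functions of one variable. The idea of storing a matrix in the wiring of a linear circuit is due to Lupanov, Nechiporuk and Pippenger; see \cite{Pip}.

We also borrow Kronecker's packing of several integers into one and the splitting of monomials of Paterson and Stockmeyer \cite{PS}. Failures of digit extraction are usually repaired by taking medians of shifted copies of the network \cite{LSYZ}, which would multiply our constant. We replace the copies by a Reed--Solomon code \cite{RS}. Coding across subcircuits appears in Uhlig's work \cite{Uh} and in coded computation \cite{Lee}.

\subsection{Outline of Paper}

Section \ref{sec:poly} contains the estimates on $\cF$. Section \ref{sec:nn} builds the network, and the main theorem is stated and proved in Section \ref{sec:main}. One proof about orthogonal polynomials is left to Appendix \ref{app:blocks}.

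\section{Quasi-optimal polynomial approximations}\label{sec:poly}

This section shows that about $H$ binary digits are necessary and sufficient to describe a member of $\cF$ with error $\eps$.

\subsection{Coefficient bounds}

The hypotheses on $b$ are those of Tran, Webster and Zhang \cite{TWZ}, on which \cite{DW} also relies. Write $\cP_t=\{\nu\in[0,\infty)^d:b(\nu)\le t\}$.

\begin{assumption}\label{as:b}
The function $b:[0,\infty)^d\to\mathbb R$ has the following properties.
\begin{enumerate}
\item It is continuous, $b(0)=0$, and $b(\nu)\asymp|\nu|$ for large $|\nu|$.
\item Either $t\mapsto b(t\nu)/t$ is nondecreasing for every $\nu$, or it is nonincreasing for every $\nu$.
\item The set $\cP$, defined as $\bigcap_{t>0}t^{-1}\cP_t$ in the first case and as $\bigcup_{t>0}t^{-1}\cP_t$ in the second, is Jordan measurable.
\end{enumerate}
\end{assumption}

\begin{lemma}[{\cite[Lemma 4]{TWZ}}]\label{lem:TWZ}
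We have $0<|\cP|<\infty$ and $\#(\cP_t\cap\Z^d)=(1+o(1))|\cP|t^d$ as $t\to\infty$.
\end{lemma}

The assumptions imply that $\cP$ is bounded and that $b(\nu)\ge c|\nu|-C$ for some $c>0$. They also give $\|\Psi_\nu\|\le C_\theta e^{\theta b(\nu)}$ for each $\theta>0$. Since $\sum_\nu e^{-\theta b(\nu)}<\infty$, we get for $0<\theta<1/2$
\begin{equation}\label{eq:tail}
\sum_{b(\nu)>t}C_0e^{-b(\nu)}\|\Psi_\nu\|\le C'_\theta\,e^{-(1-2\theta)t}.
\end{equation}
Together with Markov's inequality $\|\psi_j'\|\le2j^2\|\psi_j\|$, the same bounds show that $\cF$ is uniformly bounded and uniformly Lipschitz.

\subsection{Useful Estimates}

Let $u^*$ be the random element of $\cF$ whose coefficients are independent and uniform on their admissible intervals.

\begin{lemma}\label{lem:ball}
For fixed $C$ we have $\Pr(\|u^*-f\|\le C\eps)\le2^{-(1-o(1))H}$, uniformly over continuous $f$.
\end{lemma}

\begin{proof}
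Take inner products with $\prod_ip_{\nu_i}(y_i)$ in $L^2(\mu^{\otimes d})$. The event confines each $c_\nu$ to a fixed interval of length $2C\eps/\prod_i|\kappa_{\nu_i}|$. For $b(\nu)\le\tau$ this has probability at most $e^{b(\nu)-\tau+o(\tau)}$, uniformly in $\nu$. There are $O(\tau^d)$ such indices, and by Lemma \ref{lem:TWZ}
\[
\sum_{b(\nu)\le\tau}(\tau-b(\nu))=\int_{-\infty}^\tau\#(\cP_t\cap\Z^d)\,dt=(1+o(1))H\ln2 .
\]
Independence gives the claim.
\end{proof}

For the upper bound we prefer monomials, because they factor. A global change of basis would cost a constant factor in the number of digits, so we change the basis only within small blocks of indices. Let $\cQ_K$ be the set of polynomials of degree less than $K$ in each variable whose monomial coefficients lie in $[-1,1]$.

\begin{proposition}\label{prop:blocks}
For every $\eta>0$ there is $\Gamma$ such that the following holds for all small $\eps$ and all $u\in\cF$. There are a power of two $K\in[\tau/\Gamma,\tau]$ and at most $\Gamma$ quadruples $(q_r,\Pi_r,s_r,\ell_r)$ with
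\[
\Big\|u-\sum_r2^{s_r}q_r\Pi_r\Big\|\le\frac\eps2,\qquad
\sum_r2^{s_r-\ell_r}\|\Pi_r\|\le\frac\eps4,\qquad
K^d\sum_r\ell_r\le(1+\eta)H .
\]
Here $q_r\in\cQ_K$, each $\Pi_r$ is a product $\prod_ip_{j_i}(y_i)$ with all $j_i\le\Gamma K$, and $s_r,\ell_r$ are integers with $|s_r|\le\Gamma K$ and $K\le\ell_r\le\Gamma K$.
\end{proposition}

See Appendix \ref{app:blocks} for the proof.

\section{Construction and Analysis of the finite-precision Network}\label{sec:nn}

A network is a directed acyclic graph without multiple edges; edges may skip layers. Every non-input node adds its bias to a weighted sum of its predecessors. It then applies $\sigma(x)=\max\{x,0\}$, unless it is the output node, which is a sink. Following \cite{DW}, the \emph{complexity} is the number of weights and biases, that is, of edges and non-input nodes. The \emph{depth} is the largest number of non-input nodes on a path.

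A \emph{$B$-digit network} has all weights and biases in
\[
\mathbb D_B=2^{-B}\Z\cap[-1,1].
\]
These sets increase with $B$, and $\mathbb D_1=\{0,\pm\frac12,\pm1\}$. We write $W_\infty(u,\eps)$ for the least complexity when arbitrary real parameters are allowed.

During the construction we also use linear nodes, which omit $\sigma$. At the end, each hidden linear node $x$ is replaced by the pair $\sigma(x),\sigma(-x)$. This preserves the depth, turns an edge into at most four, and does not affect edges between two ReLU nodes. We therefore define the \emph{size} by charging $1$ for an edge between two ReLU nodes, and $4$ for any other edge and for any non-input node. Size is subadditive under composition, and it bounds the final complexity.

\subsection{Arithmetic with one-digit weights}

We use the following operations. All are available with weights in $\mathbb D_1$, except where $B$ is mentioned.

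\begin{enumerate}
\item[(a)] Halving, doubling (by adding two copies), $|\cdot|$, $\max$ and $\min$ have size $O(1)$. By Horner's rule, $\sum_{i\le N}2^{i}x_i$ and $\sum_{i\le N}2^{-i}x_i$ have size and depth $O(N)$. With $B$ digits, multiplication by $2^{-N}$ has size and depth $O(1+N/B)$.
\item[(b)] If $a\in\{0,1\}$ and $x\in[0,1]$, then $ax=\sigma(x+a-1)$. So $x$ can be multiplied exactly by a number given through its $N$ binary digits, in size and depth $O(N)$.
\item[(c)] Two numbers in $[-2^N,2^N]$ can be multiplied with error $2^{-N}$ in size and depth $O(N)$. Indeed, let $\phi(x)=2\sigma(x)-4\sigma(x-\frac12)$. Then $x-\sum_{i=1}^n4^{-i}\phi^{\circ i}(x)$ is within $4^{-n-1}$ of $x^2$ on $[0,1]$ by \cite{Y17}. Now polarize, and rescale by (a).
\item[(d)] By (b), a Boolean gate has size $O(1)$. Two $N$-digit integers can be added or multiplied by Boolean circuits of size $O(N\log N\log\log N)$ and depth $O(\log N)$; see \cite{SS} and \cite[Chapter 3]{Weg}.
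\end{enumerate}

The usual extraction of $N$ digits applies a slope of order $2^N$ to each digit, which is too expensive with bounded weights. We instead run a piecewise linear analogue of angle doubling and read the digits backwards. Braces denote the fractional part.

\begin{lemma}\label{lem:digits}
Fix $\rho=2^{-k}\le1/4$ with $k\in\mathbb N$. There is a one-digit network of size and depth $O(N)$ that, given $x\in[0,1)$, returns $\dist(2^Nx,\Z)$. If $\{2^Nx\}\le1-\rho$, it also returns the first $N$ binary digits of $x$.
\end{lemma}

\begin{proof}
Let $c(x)=1-4\dist(x,\Z)$, $s(x)=c(x-\frac14)$ and $\chi=(c,s)$. Then $|c|+|s|=1$, and $\chi(x+\frac14)=(-s(x),c(x))$. In particular $\chi(x+\frac12)=-\chi(x)$. On $[0,1]$,
\[
c(x)=|4x-2|-1,\qquad s(x)=4x-2\sigma(4x-1)+2\sigma(4x-3).
\]
For all real $x$, with $(c,s)=\chi(x)$,
\[
\chi(2x)=\big(|c|-|s|,\ |c+s|-|c-s|\big).
\]
On $[0,\frac14]$ both sides equal $(1-8x,\,1-|1-8x|)$, and both change sign when $x$ increases by $\frac14$, which proves the identity. We can therefore compute $\chi(2^ix)$ for all $0\le i\le N$ in size $O(N)$. The last of these gives $\dist(2^Nx,\Z)$.

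Put $r_i=\{2^ix\}$. If $r_N\le1-\rho$ and $(c,s)=\chi(2^Nx)$, then
\[
r_N=\tfrac14(1-c)+\min\big\{\tfrac12(1+c),\ \rho^{-1}\sigma(-s)\big\}.
\]
Indeed, for $r_N\le\frac12$ the two terms are $r_N$ and $0$. For $\frac12\le r_N\le1-\rho$ we have $-s=\min\{4r_N-2,4-4r_N\}$, and the terms are $1-r_N$ and $2r_N-1$. Finally, the $i$th digit $a_i$ satisfies
\[
r_{i-1}=\tfrac12(a_i+r_i),\qquad\text{and hence}\qquad
a_i=\tfrac12\big|\chi(2^{i-1}x)-\chi(r_i/2)\big|_1 .
\]
For $i=N,\dots,1$ these formulas give $a_i$ and then $r_{i-1}$, in size $O(1)$ per step.
\end{proof}

The digits are always correct when $x\in2^{-N}\Z$. For arbitrary inputs we make several attempts and flag those that may have failed.

\begin{lemma}\label{lem:flags}
Fix $n_0\in\mathbb N$. There is a one-digit network of size and depth $O(N)$ that maps $y\in[0,1]^d$ to $n_0$ lists of $dN$ numbers and to flags $\pi_1,\dots,\pi_{n_0}\ge0$, with the following properties. At most $d$ flags are nonzero. If $\pi_i<1$, then the $i$th list consists of the digits of a point of $(2^{-N}\Z\cap[0,1))^d$ that is within $2^{1-N}$ of $y$ in each coordinate.
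\end{lemma}

\begin{proof}
Choose $\rho$ with $4\rho(n_0+1)\le1$. Apply Lemma \ref{lem:digits} to the numbers $x_{ij}=(1-2^{-N})y_j+4\rho i2^{-N}\in[0,1)$, and put
\[
\pi_i=\sum_{j=1}^d\sigma\big(2-\rho^{-1}\dist(2^Nx_{ij},\Z)\big).
\]
If $\pi_i<1$, all $d$ distances exceed $\rho$, so the digits are correct. For fixed $j$, the points $2^Nx_{ij}$ are at least $4\rho$ apart modulo $1$. Hence at most one of them has distance less than $2\rho$ from $\Z$.
\end{proof}

Let $K$ be a power of two. The monomials occurring in $\cQ_K$ are exactly the products of the subsets of $\mathcal Z_K=\{x_i^{2^j}:1\le i\le d,\ 1\le 2^j<K\}$.

\begin{lemma}\label{lem:monomials}
Let $N\ge K$, $\mathcal Z\subset\mathcal Z_K$ and $A=2^{\#\mathcal Z}$. Given the digits of $x\in(2^{-N}\Z\cap[0,1))^d$, a one-digit network of size $O(N(A+\log^4N))$ and depth $O(N)$ returns the digits of $A$ numbers in $2^{-N}\Z\cap[0,1)$ that approximate the products of the subsets of $\mathcal Z$ within $dK2^{-N}$.
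\end{lemma}

\begin{proof}
Truncate to $N$ digits after each multiplication. By induction, a monomial of total degree $k\ge1$ then has error at most $(k-1)2^{-N}$. For the empty product, output $1-2^{-N}$.

Split $\mathcal Z$ into two halves. Use (d) to compute $\mathcal Z_K$ and all products within each half. This takes $O(\log N+\sqrt A)$ multiplications in $O(\log N)$ rounds. The size is $O((\log N+\sqrt A)N\log^2N)$, which is within the bound, and the depth is $O(\log^2N)$. Each remaining product has one factor from each half. Compute these in parallel by (b), and extract their $2N$ digits by Lemma \ref{lem:digits}.
\end{proof}

\subsection{Storing and evaluating a polynomial}

The next lemma supplies the edges that account for the main term in \eqref{eq:law}. Each stores $B+k-3$ digits.

\begin{lemma}\label{lem:store}
Let $k_1,k_2\ge0$ and $J\ge1$ be integers with $k=k_1+k_2\ge5$, and put $D=B+k-3$. Let $U$ be an $R\times A$ matrix with entries in $[0,\frac18]$. There is a matrix $\tilde U$ with
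\[
0\le\tilde U_{\beta\alpha}-U_{\beta\alpha}<2^{-JD},\qquad \tilde U_{\beta\alpha}\in2^{-6JD}\Z,
\]
such that a $B$-digit network computes $\tilde Uz$ for all $z\in[0,\infty)^A$. Its depth is $O(Jk)$ and its size is at most
\[
ARJ+O\big(k(A2^{k_1}+RJ2^{k_2})\big).
\]
\end{lemma}

\begin{proof}
Put
\[
\mathcal V=\{1+i2^{1-B-k_1}:0\le i<2^{k_1}\},\qquad
\mathcal V'=\{1+i2^{1-B-k}:0\le i<2^{k_2}\}.
\]
For every $r\in[\frac12,1]$ there are $w\in\mathbb D_B\cap[\frac12,1]$, $v\in\mathcal V$ and $v'\in\mathcal V'$ with
\begin{equation}\label{eq:three}
0\le r-wvv'<2^{1-B-k}=2^{-D-2}.
\end{equation}
To see this, round $r$ down to $w\in\mathbb D_B$, so that $1\le r/w<1+2^{1-B}$. Round $r/w$ down to $v\in\mathcal V$, so that $1\le r/(wv)<1+2^{1-B-k_1}$. Round $r/(wv)$ down to $v'\in\mathcal V'$, and use $wv\le1$.

Fix an entry and let $r_0=\frac34+U_{\beta\alpha}+2^{-JD}$. Since $D\ge3$, we have $r_0\in[\frac34,1]$. Given $r_j\in[\frac34,1]$, apply \eqref{eq:three} to $r_j-\frac342^{-D}$ to obtain $w_j,v_j,v_j'$. Then $r_{j+1}=2^D(r_j-w_jv_jv_j')$ again lies in $[\frac34,1]$. Define
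\[
\tilde U_{\beta\alpha}=\sum_{j<J}2^{-jD}w_jv_jv_j'-\tfrac34=U_{\beta\alpha}+2^{-JD}(1-r_J).
\]
This has the required accuracy. It has the required denominator because $(J-1)D+3(B+k)\le6JD$.

For each $\alpha$ and $v\in\mathcal V$, create a ReLU node with value $vz_\alpha$. By (a), each costs $O(k)$. For each $\beta$, $j<J$ and $v'\in\mathcal V'$, create a ReLU node $n_{\beta,j,v'}$ with zero bias. For each triple $(\alpha,\beta,j)$, with the factors found above for the entry $(\beta,\alpha)$, draw one edge of weight $w_j$ from the node $v_jz_\alpha$ to $n_{\beta,j,v_j'}$. These $ARJ$ edges are distinct and carry nonnegative values, so
\[
(\tilde Uz)_\beta=\sum_{j<J}2^{-jD}\sum_{v'\in\mathcal V'}v'\,n_{\beta,j,v'}-\tfrac34\sum_\alpha z_\alpha .
\]
Each multiplication by $v'$ or by $2^{-D}$ has size and depth $O(k)$. Evaluate the sum over $j$ by Horner's rule, and compute the last term once for all $\beta$.
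\end{proof}

In the rest of this subsection, $\eta>0$ and $\Gamma\ge1$ are fixed, $K$ is a sufficiently large power of two, and the integers $\ell,B$ satisfy
\begin{equation}\label{eq:range}
K\le\ell\le\Gamma K,\qquad 1\le B\le\Gamma K^{2d/3}.
\end{equation}
We write
\[
E=B+(d+1)\log_2K,\qquad \Delta=K+B+B^2K^{1-d}.
\]
All estimates are uniform in $\ell$, $B$ and the polynomial. We first evaluate a polynomial at points that are given by their digits.

\begin{lemma}\label{lem:grid}
Fix a power of two $G$, and put $n=K^d/G$ and $N=2\ell$. Let $q\in\cQ_K$ have degree less than $K/G$ in $x_1$. There is a $B$-digit network that computes $q(x)$ within $2^{-\ell}$ from the digits of any $x\in(2^{-N}\Z\cap[0,1))^d$. Its size is at most $(1+\eta)n\ell/E+O(\Delta)$ and its depth is $O(\Delta)$.
\end{lemma}

\begin{proof}
We choose a large integer $t$, then a large constant $\omega\ge2$, and then let $K$ be large.

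\emph{Step 1: reduction to a trilinear form.}
Let $S$ be the power of two in $[\omega\Delta/K,2\omega\Delta/K)$. By \eqref{eq:range}, $S=O(K^{2d/3})$. Choose powers of two $R\le A\le2R$ with $ARS=n$. Then $R\ge cK^{d/6}$ for a constant $c>0$.

The $n$ monomials of $q$ are generated by $\log_2n$ elements of $\mathcal Z_K$. Split these elements into three groups that generate $A$, $R$ and $S$ monomials. Lemma \ref{lem:monomials} gives the digits of integers $X_\alpha,Y_\beta,Z_\gamma\in[0,2^N)$ such that the numbers $2^{-3N}X_\alpha Y_\beta Z_\gamma$ approximate the $n$ monomials within $3dK2^{-N}$.

Let $\ell'=\ell+\log_2n+2$. Round each coefficient, with error at most $2^{1-\ell'}$, to $2^{1-\ell'}a_{\alpha\beta\gamma}-1$, where $a_{\alpha\beta\gamma}\in[0,2^{\ell'})$ is an integer. Put $F=\sum a_{\alpha\beta\gamma}X_\alpha Y_\beta Z_\gamma$. Then
\begin{equation}\label{eq:output}
2^{1-\ell'-3N}F-2^{-3N}\Big(\sum_\alpha X_\alpha\Big)\Big(\sum_\beta Y_\beta\Big)\Big(\sum_\gamma Z_\gamma\Big)
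\end{equation}
differs from $q(x)$ by at most $n2^{1-\ell'}+3dKn2^{-N}\le2^{-\ell}$. By (a) and (b), the second term of \eqref{eq:output} can be computed exactly in size $O(K(A+R+S))$ and depth $O(K)$. It remains to compute $F$.

\emph{Step 2: storage.}
Put
\[
h=\lceil N/t\rceil,\qquad g=2h+\log_2n+3,\qquad m=\ell'+g,\qquad L=(S+1)m,
\]
and pack the coefficients into the numbers
\[
U_{\beta\alpha}=\sum_{\gamma=1}^Sa_{\alpha\beta\gamma}2^{-\gamma m}\in[0,2^{-g}].
\]
Since $S\ge\omega$ and $L\ge SK$, for large $K$ we have
\begin{equation}\label{eq:bits}
n\ell\le ARL\le(1+1/\omega)(1+5/t)\,n\ell,\qquad L\ge\omega\Delta\ge\omega E .
\end{equation}
Apply Lemma \ref{lem:store} with
\[
k_1=\Big\lfloor\log_2\frac{RL}{E\log^2K}\Big\rfloor,\qquad
k_2=\Big\lfloor\log_2\frac{A}{\log^2K}\Big\rfloor,\qquad J=\lceil L/D\rceil .
\]
Both $k_1$ and $k_2$ tend to infinity. As $ARL\asymp K^{d+1}$, we have $k=(d+1)\log_2K-O(\log E)$, and so $D=(1+o(1))E$. Consequently $J\le(1+2/\omega)L/E$ and $L\le JD\le2L$. The error term in the size bound of Lemma \ref{lem:store} is $O(ARL/(E\log K))$. Thus the storage network has depth $O(L)$ and size at most
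\begin{equation}\label{eq:storage}
(1+3/\omega)\,ARL/E .
\end{equation}
With $L'=6JD\le12L$, its matrix satisfies $0\le\tilde U_{\beta\alpha}-U_{\beta\alpha}<2^{-L}$ and $\tilde U_{\beta\alpha}\in2^{-L'}\Z$.

\emph{Step 3: one pass through the storage.}
Write $X_\alpha=\sum_{i<t}X_{\alpha i}2^{hi}$ and $Y_\beta=\sum_{j<t}Y_{\beta j}2^{hj}$ with integers $X_{\alpha i},Y_{\beta j}\in[0,2^h)$. Feed the storage network with
\[
z_\alpha=\sum_{i<t}X_{\alpha i}2^{-iL'}\in[0,2^{h+1}).
\]
Its outputs satisfy $0\le(\tilde Uz)_\beta\le A2^{1-g}2^{h+1}\le1$. So (b) computes exactly, for each $j<t$,
\[
V_j=\sum_\beta Y_{\beta j}(\tilde Uz)_\beta=\sum_{i<t}2^{-iL'}V_{ij},
\qquad V_{ij}=\sum_{\alpha,\beta}\tilde U_{\beta\alpha}X_{\alpha i}Y_{\beta j}.
\]
The integers $F_{ij\gamma}=\sum_{\alpha,\beta}a_{\alpha\beta\gamma}X_{\alpha i}Y_{\beta j}$ lie in $[0,2^m)$, and
\[
0\le V_{ij}-\sum_{\gamma=1}^SF_{ij\gamma}2^{-\gamma m}<n2^{2h-L}\le2^{-Sm}.
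\]
Hence $V_{ij}\in2^{-L'}\Z\cap[0,1)$, and its first $Sm$ digits list $F_{ij1},\dots,F_{ijS}$. The $tL'$ digits of $V_j$ are in turn those of $V_{0j},\dots,V_{t-1,j}$, one after another. Lemma \ref{lem:digits} extracts them exactly. Then (a) and (b) give
\[
F=\sum_{i,j,\gamma}2^{h(i+j)}F_{ij\gamma}Z_\gamma .
\]

\emph{Step 4: size and depth.}
Every stage has depth $O(L)=O(KS)=O(\Delta)$. Outside the storage network, the size is at most
\[
C_t\big(K(A+R)+KS+AL/B\big),
\]
where $C_t$ does not depend on $\omega$. The last term pays for the shifts in the $z_\alpha$. We estimate the three terms.
\begin{itemize}
\item We have $nS\ge\omega(K^d+B^2)/G\ge\omega E^2/(2G)$. Therefore
$K(A+R)\le3K\sqrt{n/S}\le3\sqrt{2G/\omega}\;n\ell/E$.
\item We have $KS\le2\omega\Delta$.
\item Since $E/B=O(\log K)=o(R)$, we have $AL/B=o(n\ell/E)$.
\end{itemize}
Together with \eqref{eq:bits} and \eqref{eq:storage}, this proves the lemma once $t$ and then $\omega$ are large enough.
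\end{proof}

We now pass to all real inputs without changing the leading constant.

\begin{proposition}\label{prop:poly}
Under \eqref{eq:range}, every $q\in\cQ_K$ is approximated within $2^{-\ell}$ on $[0,1]^d$ by a $B$-digit network of size at most $(1+\eta)K^d\ell/E+O(\Delta)$ and depth $O(\Delta)$.
\end{proposition}

\begin{proof}
Fix a power of two $G\ge\max\{2,d/\eta\}$. Write $q=\sum_{g<G}\zeta^gq_g$, where $\zeta=y_1^{K/G}$ and each $q_g\in\cQ_K$ has degree less than $K/G$ in $y_1$. For $1\le i\le G+d$ put
\[
\theta_i=\frac{i}{G+d},\qquad f_i=\frac1G\sum_{g<G}\theta_i^{\,g}q_g\in\cQ_K .
\]
For a set $I$ of $G$ indices, let $\mathcal L_{I,i}$ be the Lagrange basis polynomials of the nodes $(\theta_i)_{i\in I}$. Interpolating $\theta\mapsto\sum_g\theta^gq_g(y)$ at these nodes gives
\begin{equation}\label{eq:lagrange}
q=G\sum_{i\in I}\mathcal L_{I,i}(\zeta)\,f_i .
\end{equation}

Let $\ell_1=\ell+\lceil\sqrt K\rceil$ and $N=2\ell_1$. Apply Lemma \ref{lem:flags} with $n_0=G+d$. From the $i$th list, compute $f_i$ by Lemma \ref{lem:grid} (with $\ell_1$ and $\Gamma+1$) and $\zeta$ by Lemma \ref{lem:monomials}. Both functions have Lipschitz constant $K^{O(1)}$. So if $\pi_i<1$, both results are within $K^{O(1)}2^{-\ell_1}$ of the values at $y$.

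For each $I$, evaluate \eqref{eq:lagrange} by (a) and (c), using the results from the $i$th list in the $i$th summand. Clip the sum to $[-K^d,K^d]$, an interval that contains $q(y)$, and call the result $\varphi_I$. The number of operations is bounded, so this costs $O(K)$. If $\pi_i<1$ for all $i\in I$, then $|\varphi_I-q(y)|\le K^{O(1)}2^{-\ell_1}\le2^{-\ell}$. The network outputs
\begin{equation}\label{eq:max}
\max_I\Big(\varphi_I-2K^d\sum_{i\in I}\pi_i\Big).
\end{equation}
A term in which some $\pi_i\ge1$ is at most $-K^d\le q(y)$. Hence every term is at most $q(y)+2^{-\ell}$. At least $G$ flags vanish, so some term is at least $q(y)-2^{-\ell}$. This proves the error bound.

The depth is $O(\Delta)$, and the size is at most $(1+d/G)(1+\eta)K^d\ell_1/E+O(\Delta)$. Since $\ell_1/\ell\to1$ and $\eta$ is arbitrary, the proposition follows.
\end{proof}

\subsection{The optimal network}\label{sec:main}

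Recall $\tau$, $H$ and $B_*$ from \eqref{eq:H}, and the random function $u^*$ from Section \ref{sec:poly}. Constants may depend on $\cF$ and $\eta$, but not on $u$, $\eps$ or $B$.

\begin{theorem}\label{thm:main}
Let $d\ge1$, let Assumption \ref{as:class} hold, and let $0<\eta<1$.
\begin{enumerate}
\item[(i)] For all small $\eps$, all $1\le B\le B_*$ and all $u\in\cF$, there is a $B$-digit network $u_{NN}$ with $\|u-u_{NN}\|\le\eps$ and
\[
\mathrm{complexity}(u_{NN})\le(1+\eta)\frac{H}{B+\log_2H}+C\Delta_\tau,\qquad
\mathrm{depth}(u_{NN})\le C\Delta_\tau,
\]
where $\Delta_\tau=\tau+B+B^2\tau^{1-d}$. For $d\ge3$ we have $\Delta_\tau=O(\tau+B)$.
\item[(ii)] Almost surely, for all small $\eps$ and all $B\ge1$,
\[
W_B(u^*,\eps)\ge(1-\eta)\frac{H}{B+\log_2H}.
\]
This remains true if each $\mathbb D_B$ is replaced by any prescribed set of at most $2^{B+2}$ real numbers. For $d\ge2$, almost surely also $W_\infty(u^*,\eps)\ge(1-\eta)\sqrt H$ for all small $\eps$.
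\item[(iii)] If $B=o(B_*)$, then \eqref{eq:law} holds, and almost surely $W_B(u^*,\eps)$ has the same asymptotics. If $d\ge3$, then $\sup_{u\in\cF}W_B(u,\eps)\asymp\sqrt H$ uniformly for $B_*\le B\le\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $W_0=H/(B+\log_2H)$.

\emph{Part (i).}
Take the decomposition of Proposition \ref{prop:blocks}. Since $K\asymp\tau$, condition \eqref{eq:range} holds for each $\ell_r$ after enlarging $\Gamma$. Also $\Delta\asymp\Delta_\tau$ and $E=B+\log_2H+O(1)$. Proposition \ref{prop:poly} gives networks $\tilde q_r$ with $\|q_r-\tilde q_r\|\le2^{-\ell_r}$. Their depth is $O(\Delta_\tau)$, and their total size is at most
\[
(1+\eta)\frac{K^d\sum_r\ell_r}{E}+O(\Delta_\tau)\le(1+\eta)^3W_0+O(\Delta_\tau).
\]
The function $\sum_r2^{s_r}\tilde q_r\Pi_r$ is within $3\eps/4$ of $u$. It is a sum of boundedly many products of $d+2$ factors, each bounded by $2^{O(\tau)}$. Suppose that the factors $p_j(y_i)$ are known within $2^{-C'\tau}$, for a large constant $C'$. Then (a) and (c) evaluate the sum within $\eps/4$, in size and depth $O(\tau)$.

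As $\eta$ is arbitrary, it remains to compute a single $p_j$, with $j=O(\tau)$, within $2^{-C'\tau}$, in size $o(W_0)+O(\Delta_\tau)$ and depth $O(\Delta_\tau)$. We write $T_k$ for the Chebyshev polynomials shifted to $[0,1]$.

Let $d\ge2$. The Chebyshev coefficients of $p_j$ are at most $2\|p_j\|$ in modulus, and the moduli of the monomial coefficients of $T_k$ sum to $|T_k(-1)|\le6^k$. So $p_j$ has monomial coefficients of modulus at most $2^{O(\tau)}$. Rescale, and apply Proposition \ref{prop:poly} in dimension one with
\[
B'=\big\lfloor\min\{B,\ \Delta_\tau^{1/2},\ \tau^{2/3}\}\big\rfloor
\]
digits. The depth is $O(\Delta_\tau)$ and the size is $O(\tau^2/B'+\Delta_\tau)$. If the minimum equals $\tau^{2/3}$, then $\tau^2/B'=O(\tau^{4/3})=O(\Delta_\tau)$. Otherwise $B'\ge\frac12B\tau^{(1-d)/2}$, and $\tau^2/B'\le2\tau^{(d+3)/2}/B=o(W_0)$ because $(d+3)/2<d+1$.

Let $d=1$. We first reduce to the Chebyshev basis. By Assumption \ref{as:b}, $b(t)/t$ tends to some $\lambda>0$, and $|\cP|=1/\lambda$. For any $\lambda'\in(0,\lambda)$, the $k$th Chebyshev coefficient of $u$ has modulus at most $2\sum_{j\ge k}|c_j|\|\psi_j\|\le Ce^{-\lambda'k}$. So $\cF$ lies in a Chebyshev class whose $H$ is larger by the factor $\lambda/\lambda'$, which is arbitrarily close to $1$. It suffices to prove (i) for such a class, and thus to compute $T_j$.

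Take two lists from Lemma \ref{lem:flags}, with $N$ a large multiple of $\lceil\tau\rceil$. On each list use
\[
T_{2k}=2T_k^2-1,\qquad T_{2k+1}=2T_kT_{k+1}-T_1 .
\]
These formulas reach $T_j$ in $O(\log\tau)$ fixed-point operations and amplify rounding errors by $\tau^{O(1)}$. Perform them by (d), clip the two results to $[-1,1]$, and output $\max_{i=1,2}(\varphi_i-2\pi_i)$ as in \eqref{eq:max}. The depth is $O(\tau)$. The size is $O(\tau\log^3\tau)=o(W_0)$, because $W_0\ge c\tau^{4/3}$.

Finally, for $d\ge3$ we have $B_*=O(\tau^{d-1})$, so $\Delta_\tau=O(\tau+B)$.

\emph{Part (ii).}
List the non-input nodes of a network in topological order, with the output last. After the bias of each node, write the source and the weight of each incoming edge. Pad with blanks. This describes a network of complexity at most $W$ by $W$ letters from an alphabet of size at most $2^{B+2}(W+d+2)$. For $W=\lfloor(1-\eta)W_0\rfloor$ and small $\eps$, there are therefore at most $2^{(1-\eta/2)H}$ such networks.

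Only $B\le H$ needs to be considered, since otherwise $W_0<1$. By Lemma \ref{lem:ball}, the inequality fails for some $B$ with probability at most $H2^{-\eta H/3}$. This is summable along $\eps=e^{-k}$, $k\in\mathbb N$. The Borel--Cantelli lemma proves the claim along this sequence, for every $\eta$. It extends to all small $\eps$, because $W_B(u^*,\eps)$ is monotone in $\eps$ and the ratio of consecutive values of $H$ tends to $1$.

For real weights we follow Goldberg and Jerrum \cite{GJ}. We use their form of Warren's bound: $m\ge W$ polynomials of degree at most $k$ in $W$ variables take at most $(8ekm/W)^W$ sign vectors in $\{-,0,+\}^m$.

Let $W=\lfloor(1-\eta)\sqrt H\rfloor$, and fix one of the $2^{O(W\log W)}$ graphs of complexity at most $W$. Take an $\eps$-net of the cube with $O(\eps^{-d})$ points. Take $O(1/\eps)$ thresholds with spacing $\eps$ that cover all values within distance $1$ of the range of $\cF$. Fix a net point and one of the at most $2^W$ activation patterns. Then each preactivation, and the output minus each threshold, is a polynomial of degree at most $W$ in the parameters. In total there are at most $2^We^{O(\tau)}$ polynomials. Their signs determine the true activation pattern at each net point, node by node, and then the position of the output among the thresholds.

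Suppose that two members of $\cF$ are $\eps$-close to networks with the same graph and the same sign vector. Then they differ by at most $3\eps$ on the net, and by $O(\eps)$ on the cube, since $\cF$ is uniformly Lipschitz. So the set $\{u\in\cF:W_\infty(u,\eps)\le W\}$ is covered by $2^{W^2+O(W\tau)}$ balls of radius $O(\eps)$. For $d\ge2$ we have $W\tau=o(H)$. Lemma \ref{lem:ball} and the Borel--Cantelli lemma apply as before.

\emph{Part (iii).}
If $B=o(B_*)$, then $(B+\log\tau)\Delta_\tau=o(\tau^{d+1})$, that is, $\Delta_\tau=o(W_0)$. Let $\eta\to0$ in (i) and (ii). If $d\ge3$ and $B=B_*$, the bound in (i) is $O(\sqrt H)$. For $B\ge B_*$ we have $W_\infty\le W_B\le W_{B_*}$, and (ii) gives the matching lower bound.
\end{proof}

\begin{remark}[Depth]
For bounded $B$, the depth $O(\tau)$ is of optimal order as well. A $B$-digit network of depth $L$ takes a value in $2^{-BL}\Z$ at the origin. If it approximates the constant $2\eps\in\cF$ within $\eps$, then $2^{-BL}\le3\eps$.
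\end{remark}

\begin{remark}[Other bases]\label{rem:general}
Suppose only that $\deg\psi_j\le j$ and $\|\psi_j\|\le e^{o(j)}$. This includes Taylor expansions, and the monic orthogonal polynomials of any measure on $[0,1]$, which are used in the proof in \cite{DW}. Then (i) holds with a constant in place of $1+\eta$. Indeed, \eqref{eq:tail} still gives a bounded polynomial of degree $O(\tau)$ within $\eps/2$ of $u$. Its monomial coefficients are at most $2^{O(\tau)}$, as in the proof above, so Proposition \ref{prop:poly} applies after rescaling.
\end{remark}

\begin{remark}[Holomorphic functions]
Consider the functions that are real on the cube, and holomorphic and bounded by $1$ on its Bernstein polyellipse with parameters $\varrho_i>1$. Put $b(\nu)=\sum_i\nu_i\ln\varrho_i$. This class lies in the Chebyshev class of $b$ with $C_0=2^d$. For each $\delta>0$ it contains the Chebyshev class of $(1+\delta)b$ with a small $C_0$. Hence \eqref{eq:law} holds for it with
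\[
H=\frac{\tau^{d+1}}{(d+1)!\,\ln2\,\prod_i\ln\varrho_i}.
\]
\end{remark}

\section{Conclusions}

For $d\ge3$, the complexity needed to reach the quasi-optimal error is $(1+o(1))H/(B+\log_2H)$ at every precision $B=o(\sqrt H)$. The coefficient bounds enter this formula only through the volume $|\cP|$.

Two cases are not settled here. For $d=1,2$ we prove the formula only when $B=o(\tau^{2d/3})$. For $d\ge3$ and $B$ of order $\sqrt H$ or more, we determine the order of the complexity but not its constant. The results are asymptotic for fixed $d$ and concern existence. They do not show that training would find these networks.

\begin{thebibliography}{99}\small

\bibitem{BMM} P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.

\bibitem{Bek} A. Beknazaryan. Function approximation by deep neural networks with parameters $\{0,\pm\frac12,\pm1,2\}$. arXiv:2103.08659, 2021.

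\bibitem{DW} J. Daws and C. Webster. Analysis of deep neural networks with quasi-optimal polynomial approximation rates. arXiv preprint, December 2019.

\bibitem{EW} W. E and Q. Wang. Exponential convergence of the deep neural network approximation for analytic functions. \emph{Sci. China Math.} 61, 2018.

\bibitem{EPGB} D. Elbr\"achter, D. Perekrestenko, P. Grohs and H. B\"olcskei. Deep neural network approximation theory. \emph{IEEE Trans. Inform. Theory} 67, 2021.

\bibitem{G83} S. B. Gashkov. On the complexity of approximate realization of analytic functions by schemes and formulas. \emph{Vestnik Moskov. Univ. Ser. 1 Mat. Mekh.}, no. 4, 36--43, 1983.

\bibitem{G86} S. B. Gashkov. On the complexity of an approximate ``scheme and formula'' realization of continuous functions and on continual analogues of the ``Shannon effect''. \emph{Vestnik Moskov. Univ. Ser. 1 Mat. Mekh.}, no. 6, 25--33, 1986.

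\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.

\bibitem{LSW} Y. Lai, D. Sun and Y. Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.

\bibitem{Lee} K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos and K. Ramchandran. Speeding up distributed machine learning using codes. \emph{IEEE Trans. Inform. Theory} 64, 2018.

\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.

\bibitem{Lup} O. B. Lupanov. A method of circuit synthesis. \emph{Izv. VUZ Radiofizika} 1, 1958.

\bibitem{Nag} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

\bibitem{OSZ} J. Opschoor, Ch. Schwab and J. Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. \emph{Constr. Approx.} 55, 2022.

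\bibitem{OSB} W. Ou, P. Schenkel and H. B\"olcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952, 2024.

\bibitem{PS} M. Paterson and L. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.} 2, 1973.

\bibitem{Pip} N. Pippenger. On the evaluation of powers and monomials. \emph{SIAM J. Comput.} 9, 1980.

\bibitem{RS} I. Reed and G. Solomon. Polynomial codes over certain finite fields. \emph{J. SIAM} 8, 1960.

\bibitem{SS} A. Sch\"onhage and V. Strassen. Schnelle Multiplikation gro\ss er Zahlen. \emph{Computing} 7, 1971.

\bibitem{Sh} C. Shannon. The synthesis of two-terminal switching circuits. \emph{Bell System Tech. J.} 28, 1949.

\bibitem{TWZ} H. Tran, C. Webster and G. Zhang. Analysis of quasi-optimal polynomial approximations for parameterized PDEs with deterministic and stochastic coefficients. \emph{Numer. Math.} 137, 2017.

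\bibitem{Uh} D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. \emph{Math. Notes} 15, 1974.

\bibitem{VYS} G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187, 2021.

\bibitem{Weg} I. Wegener. \emph{The Complexity of Boolean Functions}. Wiley--Teubner, 1987.

\bibitem{Y17} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.

\bibitem{Y18} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.

\bibitem{YZ} D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:blocks}}\label{app:blocks}

\begin{proof}
\emph{A local change of basis.}
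Let $\|f\|_*$ be the sum of the moduli of the monomial coefficients of $f$. Let $m\ge K$ and $m-K\le j<m+K$. We claim that
\begin{equation}\label{eq:local}
p_j=f_jp_{m-1}+g_jp_m,\qquad \deg f_j,\deg g_j<K,\qquad
\|f_j\|_*+\|g_j\|_*\le2\cdot12^K\max_{i<m+K}\|p_i\| .
\end{equation}
Let $\lambda_j>0$ be the leading coefficient of $p_j$. The three-term recurrence reads
\[
yp_j=a_{j+1}p_{j+1}+\alpha_jp_j+a_jp_{j-1},\qquad
0\le\alpha_j\le1,\quad 0<a_j=\lambda_{j-1}/\lambda_j\le1 .
\]
Start from $p_{m-1}$ and $p_m$, and run the recurrence upwards or downwards for at most $K-1$ steps. Each step raises the degrees by at most one. It multiplies the bound on $\|f_j\|_*+\|g_j\|_*$ by at most $3/a_i$, where $i$ runs through consecutive integers. The total factor is thus at most $3^K\lambda_{i+k}/\lambda_i$, for some $0\le k<K$ with $i+k<m+K$.

The least supremum norm of a monic polynomial of degree $i\ge1$ on $[0,1]$ is $2\cdot4^{-i}$, and the least $L^2(\mu)$ norm is $1/\lambda_i$. Therefore $4^i/2\le\lambda_i\le4^i\|p_i\|$, which also holds for $i=0$. This proves \eqref{eq:local}.

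\emph{The decomposition.}
Fix $\delta\in(0,1)$ and put $\tau'=(1+\delta)\tau$. Let $K$ be the power of two in $(\delta\tau/2,\delta\tau]$. The cubes $m+[-K,K)^d$ with $m\in\{K,3K,5K,\dots\}^d$ tile $[0,\infty)^d$. Let $Q_m$ be the set of lattice points of such a cube, and put $b_m=\min_{Q_m}b$.

Keep the blocks with $b_m\le\tau'$. Their indices are $O(\tau)$, so their number is bounded in terms of $\delta$. By \eqref{eq:tail} with a small $\theta$, the other blocks contribute at most $\eps/2$ when $\tau$ is large.

For a kept block, put
\[
s_m=\Big\lceil\frac{-b_m}{\ln2}\Big\rceil+4dK,\qquad
\ell_m=\Big\lceil\frac{\tau'-b_m}{\ln2}\Big\rceil+4dK .
\]
Applying \eqref{eq:local} in each variable gives
\[
\sum_{\nu\in Q_m}c_\nu\Psi_\nu=\sum_{\iota\in\{0,1\}^d}2^{s_m}q_{m,\iota}\Pi_{m,\iota},
\qquad \Pi_{m,\iota}(y)=\prod_{i=1}^dp_{m_i-\iota_i}(y_i).
\]
The monomial coefficients of $2^{s_m}q_{m,\iota}$ are at most $12^{dK}e^{-b_m+o(\tau)}$ in modulus. This is at most $2^{s_m}$ for large $\tau$, so $q_{m,\iota}\in\cQ_K$.

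Index the terms by $r=(m,\iota)$. The bounds on $s_r$, $\ell_r$ and the degrees hold with $\Gamma=\Gamma(\delta)$. Moreover, $2^{s_m-\ell_m}\le2e^{-\tau'}$ and $\|\Pi_{m,\iota}\|\le e^{o(\tau)}$. This gives the second inequality of the proposition.

\emph{The number of digits.}
Let $V(t)=(2K)^d\#\{m:b_m\le t\}$. Then
\begin{equation}\label{eq:count}
K^d\sum_r\ell_r=(2K)^d\sum_{b_m\le\tau'}\ell_m
\le\frac1{\ln2}\int_{-\infty}^{\tau'}V(t)\,dt+(4dK+1)V(\tau').
\end{equation}
There is $t_0=t_0(\delta)>0$ such that $t^{-1}\cP_t\subset\overline{\cP}+[-\delta,\delta]^d$ for $t\ge t_0$. In the first case of Assumption \ref{as:b} this holds because the compact sets $t^{-1}\cP_t$ decrease to $\cP$. In the second case they are subsets of $\cP$.

Every cube counted by $V(t)$ meets $\cP_t$ and has side at most $2\delta\tau$. Hence, for $t_0\le t\le\tau'$,
\[
V(t)\le\tau^dv_\delta(t/\tau),\qquad v_\delta(s)=\big|\,s\overline{\cP}+[-4\delta,4\delta]^d\,\big| .
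\]
Since $b$ is bounded below, the range $t<t_0$ contributes $O(\tau^d)$ to the integral. So \eqref{eq:count} yields
\[
\limsup_{\tau\to\infty}\frac{K^d\sum_r\ell_r}{\tau^{d+1}}
\le\frac1{\ln2}\int_0^{1+\delta}v_\delta(s)\,ds+4d\delta\,v_\delta(1+\delta).
\]
The functions $v_\delta$ are uniformly bounded on $[0,2]$. As $\delta\to0$ they converge to $s^d|\overline{\cP}|$, which equals $s^d|\cP|$ by Jordan measurability. The right side therefore tends to $|\cP|/((d+1)\ln2)$. Choosing $\delta$ small in terms of $\eta$ completes the proof.
\end{proof}

\end{document}
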